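\documentclass[reqno,12pt]{amsart}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\uu}{\underline{u}}

\begin{document}

\title[On the optimal modulus of continuity]
{On the optimal modulus of continuity of finite-difference
approximations for Isaacs equations acting in one direction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study possibly degenerate elliptic finite-difference Isaacs
equations with Lipschitz coefficients and a large discount factor.
When all differences are taken along one direction, the other
variables being parameters, we find the worst-case modulus of
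continuity of solutions on every scale. The increment over a distance
equal to the mesh size $h$ has exact order $h^{1/2}/\ln(1/h)$,
as opposed to $h$ for Bellman equations, and the best modulus
independent of $h$ is $(r/\ln(1/r))^{1/2}$. These orders become
$h^{3/4}$ and $r^{2/3}$ if the diffusion coefficient is constant along
that direction. In each case one equation in the plane with smooth
coefficients attains the bound for all $h$.
\end{abstract}

\maketitle

\section{Introduction}

One would like the solution $v_h$ of a monotone finite-difference
scheme to be as regular as the solution of the differential equation,
uniformly in the mesh size $h$. For first-order equations the Lipschitz
bound comes from monotonicity (see \cite{CL}). For degenerate
second-order equations with variable diffusion it is much harder to
obtain, and the error estimates based on shaking the coefficients
(see \cite{Kr00}, \cite{BJ}) depend on it.

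Krylov \cite{Kr05} proved this bound for Bellman equations built from
pure second differences and upwind first differences, assuming that
the square roots of the diffusion coefficients are Lipschitz
continuous. It is Theorem 5.2 of \cite{Kr05}, and the error estimate of
order $h^{1/2}$ is derived there from it. The result was extended to
domains in \cite{DK}, to normalized equations in \cite{GS}, and, with a
shorter proof, to quasilinear operators in \cite{Kr07}. Linear schemes
are treated in \cite{GK}. In all these papers the equation is convex
in the second differences.

For differential equations this convexity is not needed: if the
discount factor is large, viscosity solutions of degenerate Isaacs
equations with Lipschitz coefficients are Lipschitz continuous (see,
for instance, \cite{JK}). For nonconvex schemes one has the convergence
theorem of \cite{BS}. Under uniform ellipticity there are also
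H\"older estimates \cite{KT} and algebraic rates of convergence
\cite{CS}, \cite{Tu}, \cite{Kr14}. Error bounds for a class of
degenerate nonconvex equations on the line are given in \cite{Ja}.
We know of no published result identifying the modulus of continuity
that replaces Krylov's in the degenerate nonconvex case.

Here we find this modulus for elliptic equations in $\bR^d$, $d\geq2$,
with large discount factor, in which all differences are taken along
one direction. In the worst case $|v_h(x)-v_h(y)|$ is of order
\begin{equation}
                                                    \label{1.1}
\frac{h^{1/2}}{h/r+\ln(1+h^{1/2}/r)},\qquad r=|x-y|\leq h^{1/2},
\end{equation}
and the Lipschitz estimate is recovered for $r\geq h^{1/2}$. Thus
the values at two neighboring nodes may differ by $h^{1/2}/\ln(1/h)$,
which is nearly the whole error allowed by \cite{Kr05} in the convex
case. Allowing more directions only enlarges the class of equations.
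Hence no extension of Krylov's estimate to Isaacs equations can be
better than \eqref{1.1}, even for smooth coefficients and
arbitrarily large discount factors. We also prove the upper bound
$N(r+h^{1/2})$ when the diffusion acts in one direction and the drift
in arbitrarily many.

The lower bound rests on the following observation. If the graph of a
convex function is dilated by the factor two, its second derivative
is halved. If the same is done on a mesh, by linear interpolation, then
the second difference is {\em unchanged\/} at the even nodes and
vanishes at the odd ones. A nonconvex equation can use the first
differences to tell these nodes apart and let the diffusion act only
at the even ones. We write the equation down in max-min form after
choosing a subsolution and a supersolution, in the spirit of the
representation of nonlinearities in \cite{ES}.

The upper bounds use the classical doubling of variables. What is
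missing on a mesh is the matrix inequality of Ishii's lemma
(Theorem 3.2 of \cite{CIL}). Theorem \ref{thm 4.2} is a
one-dimensional substitute for it. It shows what must be paid in that
inequality in order to keep the first differences under control, and
this price produces the logarithm in \eqref{1.1}.

We finish with notation. Points of $\bR^d$ are written as
$x=(x^1,\dots,x^d)$, and $e_1,\dots,e_d$ is the standard basis.
We write $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$, $a_+=a\vee0$, and
$$
\delta_{h,l}u(x)=\frac{u(x+hl)-u(x)}{h},\qquad
\Delta_{h,l}u=\frac{\delta_{h,l}u+\delta_{h,-l}u}{h}.
$$
The letter $N$ stands for constants that depend only on the numbers
$K$ and $d_1$ introduced below.

\section{Main results}

Fix nonempty sets $A$ and $B$, integers $d,d_1\geq1$, and numbers
$$
K\geq1,\qquad\lambda\geq1,\qquad h\in(0,1].
$$
For $k=\pm1,\dots,\pm d_1$ let $\ell_k\in\bR^d$ satisfy
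$\ell_{-k}=-\ell_k$ and $|\ell_k|\leq K$, and put $\ell=\ell_1$.
For $\alpha\in A$ and $\beta\in B$ let $\sigma^{\alpha\beta}$,
$b_k^{\alpha\beta}$, $c^{\alpha\beta}$, $f^{\alpha\beta}$ be
real-valued functions on $\bR^d$.

\begin{assumption}
                                                    \label{as 2.1}
We have $b_k^{\alpha\beta}\geq0$ and $c^{\alpha\beta}\geq\lambda$.
The functions $\sigma^{\alpha\beta}$, $b_k^{\alpha\beta}$,
$c^{\alpha\beta}-\lambda$, $f^{\alpha\beta}$ are bounded by $K$ in
absolute value and are Lipschitz continuous with constant $K$.
\end{assumption}

This assumption is in force throughout the article. Set
$$
L_h^{\alpha\beta}u=(\sigma^{\alpha\beta})^2\Delta_{h,\ell}u
+\sum_k b_k^{\alpha\beta}\delta_{h,\ell_k}u-c^{\alpha\beta}u
$$
and consider in $\bR^d$ the equation
\begin{equation}
                                                    \label{2.1}
H_h[u]:=\sup_{\alpha\in A}\inf_{\beta\in B}
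[L_h^{\alpha\beta}u+f^{\alpha\beta}]=0.
\end{equation}
It has a unique bounded solution $v_h$ (Lemma \ref{lem 3.1}).
If $B$ is a single point, \eqref{2.1} is the elliptic equation of
\cite{Kr05} with $\sigma_{\pm1}=\sigma$ and the other $\sigma_k$ equal
to zero. In that case $|v_h(x)-v_h(y)|\leq N|x-y|$ for large $\lambda$
(see Lemma 6.1 of \cite{Kr05} and Remark 2.7 of \cite{Kr07}).

For general $B$ the Lipschitz estimate survives at distances larger
than $h^{1/2}$.

\begin{theorem}
                                                    \label{thm 2.2}
There is $N_0=N_0(K,d_1)$ such that for $\lambda\geq N_0$ and all
$x,y\in\bR^d$
$$
|v_h(x)-v_h(y)|\leq|x-y|+5K^2h^{1/2}.
$$
\end{theorem}

At smaller distances we treat the case $d_1=1$. The answer depends on
whether or not the following condition holds:

\smallskip
(S) the functions $\sigma^{\alpha\beta}$ are constant on each line
parallel to $\ell$.
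\smallskip

For $0<r\leq h^{1/2}$ put
$$
\omega^{(1)}_h(r)=\frac{h^{1/2}}{h/r+\ln(1+h^{1/2}/r)},\qquad
\omega^{(0)}_h(r)=(rh^{-1/2})\wedge(r^{1/2}h^{1/4}).
$$

\begin{theorem}
                                                    \label{thm 2.3}
Let $d_1=1$ and $|\ell|=1$. There is $N_0=N_0(K)$ such that for
$\lambda\geq N_0$ and $0<|x-y|\leq h^{1/2}$
$$
|v_h(x)-v_h(y)|\leq30\,\omega^{(1)}_h(|x-y|).
$$
If (S) also holds, then
$$
|v_h(x)-v_h(y)|\leq10\,\omega^{(0)}_h(|x-y|).
$$
\end{theorem}

Our principal result says that neither bound can be improved, in any
range of $h$ and $r$, by more than a factor depending on $\lambda$.

\begin{theorem}
                                                    \label{thm 2.4}
Let $\chi\in\{0,1\}$, $d=2$, $d_1=1$, $\ell=e_1$, $A=\bZ$,
$B=\{-1,0,1\}$, and $c^{\alpha\beta}\equiv\lambda$. There exist
functions $\sigma^{\alpha\beta}$, $b^{\alpha\beta}_{\pm1}$,
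$f^{\alpha\beta}$, independent of $\lambda$ and $h$, such that

(i) Assumption \ref{as 2.1} holds with an absolute constant $K$, the
derivatives of these functions of each order are bounded uniformly in
$\alpha,\beta$, and (S) holds if $\chi=0$;

(ii) for all $\lambda\geq1$, $h\in(0,1]$, and $r\in(0,h^{1/2}]$
\begin{equation}
                                                    \label{2.2}
\sup_{x\in\bR^2}[v_h(x+re_2)-v_h(x)]\geq
\frac{\omega^{(\chi)}_h(r)}{35\lambda^2}.
\end{equation}
\end{theorem}

Note that $\omega_h^{(1)}(h)\sim2h^{1/2}/\ln(1/h)$ as $h\downarrow0$
and $\omega_h^{(0)}(h)=h^{3/4}$. Eliminating $h$ leads to the
following.

\begin{corollary}
                                                    \label{cor 2.5}
Let $d_1=1$, $|\ell|=1$, and $\lambda\geq N_0(K)$. Then for all
$h\in(0,1]$ and $r=|x-y|\in(0,1/2]$
$$
|v_h(x)-v_h(y)|\leq N\big(r/\ln(1/r)\big)^{1/2},
$$
and under (S) the right-hand side can be replaced with $Nr^{2/3}$.
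For the equations of Theorem \ref{thm 2.4} with $\chi=1$ and $\chi=0$,
respectively, no modulus of smaller order is valid uniformly in $h$.
\end{corollary}

These results are proved in Section \ref{sec 7}. Sections \ref{sec 3}
and \ref{sec 4} contain the tools, Section \ref{sec 5} the upper
estimates, and Section \ref{sec 6} the examples.

\begin{remark}
Replacing $u$ and $f$ with $-u$ and $-f$ shows that the results also
hold for equations of $\inf\sup$ type. The examples extend to $d>2$
by adding dummy variables.
\end{remark}

\section{Solvability and a two-point inequality}
                                                    \label{sec 3}

The next lemma is standard (cf.\ Lemma 3.1 of \cite{Kr05}).

\begin{lemma}
                                                    \label{lem 3.1}
Equation \eqref{2.1} has a unique bounded solution $v_h$. It is
uniformly continuous, and $|v_h|\leq K/\lambda$. For fixed $\sigma$,
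$b$, $c-\lambda$, $f$, it depends continuously on $(\lambda,h)$ in the
sup norm.
\end{lemma}

Proof. For small $\epsilon>0$, the map $u\mapsto u+\epsilon H_h[u]$ is
a sup-inf of affine maps whose weights are nonnegative and have sum at
most $1-\epsilon\lambda$. It is therefore a contraction in the sup
norm. It preserves uniform continuity and the bound
$|u|\leq K/\lambda$, which gives the first two assertions. The
contraction property also yields
$\sup|u-v_h|\leq\lambda^{-1}\sup|H_h[u]|$ for bounded $u$. The last
assertion follows since, for bounded uniformly continuous $u$, the
function $H_h[u]$ is continuous in $(\lambda,h)$ in the sup norm.
This proves the lemma.

From here to the end of Section \ref{sec 5} we write $u=v_h$.

\begin{lemma}
                                                    \label{lem 3.2}
Let $u(x)\geq u(y)$, and let $\mu,D\geq0$ be such that for all $k$
\begin{equation}
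                                                    \label{3.1}
\delta_{h,\ell_k}u(x)-\delta_{h,\ell_k}u(y)\leq\mu,\quad
\delta_{h,\ell_k}u(x)\leq D,\quad-\delta_{h,\ell_k}u(y)\leq D.
\end{equation}
Then for any $\gamma>0$ there are $\alpha,\beta$ for which
\begin{equation}
                                                    \label{3.2}
(L_h^{\alpha\beta}u+f^{\alpha\beta})(x)\geq-\gamma,\qquad
(L_h^{\alpha\beta}u+f^{\alpha\beta})(y)\leq\gamma,
\end{equation}
and, with $s=\sigma^{\alpha\beta}(x)$ and $t=\sigma^{\alpha\beta}(y)$,
\begin{multline}
                                                    \label{3.3}
\lambda(u(x)-u(y))\leq s^2\Delta_{h,\ell}u(x)-t^2\Delta_{h,\ell}u(y)\\
+N\mu+N(1+D)|x-y|+2\gamma.
\end{multline}
\end{lemma}

Proof. The equation at $x$ provides an $\alpha$ for which the first
inequality in \eqref{3.2} holds with every $\beta$. The equation at $y$
then provides $\beta$. We subtract the two inequalities and drop
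$\alpha,\beta$ from the notation. If $X$ and $Y$ are the values of
$\delta_{h,\ell_k}u$ at $x$ and $y$, then $b_k(x)X-b_k(y)Y$ equals
$$
(b_k(x)\wedge b_k(y))(X-Y)+(b_k(x)-b_k(y))_+X-(b_k(y)-b_k(x))_+Y,
$$
which is at most $K\mu+KD|x-y|$. In addition,
$$
c(x)u(x)-c(y)u(y)\geq\lambda(u(x)-u(y))-K^2|x-y|
$$
and $|f(x)-f(y)|\leq K|x-y|$. This gives \eqref{3.3}.

\section{A discrete substitute for Ishii's lemma}
                                                    \label{sec 4}

\begin{lemma}
                                                    \label{lem 4.1}
Let $\Lambda>0$, $P,Q\in\bR$, and let $R$ be either $P$ or $Q$. If
$|R|\leq\Lambda/2$ and $Q-P\geq2R^2/\Lambda$, then
$s^2P-t^2Q\leq\Lambda(s-t)^2$ for all $s,t\in\bR$.
\end{lemma}

Proof. Let $R=P$. The form $(\Lambda-P)s^2-2\Lambda st+(\Lambda+Q)t^2$
has a positive first coefficient, and its determinant is at least
$$
(\Lambda-P)(\Lambda+P+2P^2/\Lambda)-\Lambda^2=P^2(1-2P/\Lambda)\geq0.
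$$
For $R=Q$ replace $(P,Q,s,t)$ with $(-Q,-P,t,s)$. This proves the
lemma.

For a function $p$ on $\bZ$ set $\Delta p(i)=p(i+1)-2p(i)+p(i-1)$.

\begin{theorem}
                                                    \label{thm 4.2}
Let $0<\mu\leq\kappa$ and $\Lambda=2000\kappa^2/\mu$. Let $p,q$ be
functions on $\bZ$ such that
$$
p(0)\geq q(0),\qquad p(i)-q(j)\leq\kappa\quad\text{for}\quad|i-j|\leq1.
$$
Then for any $\gamma>0$ there are $i,j$ with $|i-j|\leq1$ such that
\begin{gather}
                                                    \label{4.1}
p(i)-q(j)\geq-2\kappa,\\
                                                    \label{4.2}
p(i\pm1)-p(i)\leq q(j\pm1)-q(j)+\mu+\gamma,\\
                                                    \label{4.3}
s^2\Delta p(i)-t^2\Delta q(j)\leq\Lambda(s-t)^2+2\gamma s^2
\quad\forall s,t\in\bR.
\end{gather}
\end{theorem}

Proof. By passing to $p(i)-\gamma|i|$ we see that it suffices to prove
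the assertion with $\gamma=0$ when $p-q$ attains its maximum. After a
shift we may assume that the maximum, which is nonnegative, is
attained at $0$. Suppose that no pair $(i,j)$ has the required
properties.

The pair $(0,0)$ satisfies \eqref{4.1} and \eqref{4.2}, so it violates
\eqref{4.3}. Since $\Delta p(0)\leq\Delta q(0)$, these two numbers are
either both positive or both negative. The statement is invariant
under the change $(p,q,i,j)\mapsto(-q,-p,j,i)$. We may thus assume that
$\Delta p(0)>0$.

{\em Step 1}. We move along the zigzag
$$
\pi_{2i}=(i,i),\qquad\pi_{2i+1}=(i+1,i).
$$
Let $S_n$ be the value of $p(i)-q(j)$ at $(i,j)=\pi_n$, and let
$w_n=S_n-S_{n-2}$. Then $S_n\leq\kappa$. For $(i,j)=\pi_n$, condition
\eqref{4.2} means that $w_{n+2}\leq\mu$ and $w_n\geq-\mu$. Moreover,
$$
\Delta q(j)-\Delta p(i)=w_n-w_{n+2},
$$
and $w_{n+1}-w_n$ equals $\Delta p(i)$ for even $n$ and $-\Delta q(j)$
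for odd $n$. Therefore, whenever
\begin{equation}
                                                    \label{4.4}
S_n\geq-2\kappa,\qquad w_n\geq-\mu,\qquad|w_{n+1}-w_n|\leq\Lambda/2,
\end{equation}
our supposition and Lemma \ref{lem 4.1} imply that either
$w_{n+2}>\mu$ or $w_n-w_{n+2}<2(w_{n+1}-w_n)^2/\Lambda$. In both cases
\begin{equation}
                                                    \label{4.5}
w_{n+2}\wedge\mu\geq w_n\wedge\mu-2(w_{n+1}-w_n)^2/\Lambda.
\end{equation}

{\em Step 2}. We have $S_0\geq0$, $w_0\geq0\geq w_2$, and
$$
S_1+[p(-1)-q(0)]=2S_0+\Delta p(0).
$$
Hence $S_1\geq-\kappa$ and $\Delta p(0)\leq2\kappa$. Since \eqref{4.3}
fails at $(0,0)$, Lemma \ref{lem 4.1} gives
$w_0\leq w_0-w_2<8\kappa^2/\Lambda$. As $w_1=w_0+\Delta p(0)$, we
obtain
\begin{equation}
                                                    \label{4.6}
0\leq w_0\leq2\kappa,\qquad w_0<w_1\leq4\kappa,\qquad
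S_0+S_1\geq-\kappa.
\end{equation}

{\em Step 3}. Put $\nu_n=\mu\wedge\max(w_0,\dots,w_n)$. We claim that
for all $n\geq1$
\begin{equation}
                                                    \label{4.7}
w_{n-1}\wedge w_n\geq-\nu_n/4,\qquad w_{n-1}\vee w_n\geq3\nu_n/4.
\end{equation}
For $n=1$ this follows from \eqref{4.6}. Assume it for the indices
$1,\dots,n$.

Inequalities \eqref{4.7} imply that
$w_{n-1}+w_n\geq(|w_{n-1}|+|w_n|)/2$. So for odd $k\leq n$
$$
\frac12\sum_{j=2}^k|w_j|\leq\sum_{j=2}^kw_j
=S_{k-1}+S_k-S_0-S_1\leq3\kappa.
$$
In particular $S_{k-1}+S_k\geq-\kappa$, whence $S_j\geq-2\kappa$ for
$0\leq j\leq n-1$. Consequently $-\nu_n/4\leq w_j\leq3\kappa$ for
$2\leq j\leq n$. Together with \eqref{4.6} this shows that
$$
\sum_{j=0}^n|w_j|\leq15\kappa,\qquad
\max_{0\leq j\leq n}|w_j|=\max_{0\leq j\leq n}w_j
\leq4\kappa\nu_n/\mu.
$$
Thus \eqref{4.4}, and with it \eqref{4.5}, holds for the indices
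$0,\dots,n-1$. Also,
$$
\frac2\Lambda\sum_{j=0}^{n-1}(w_{j+1}-w_j)^2
\leq\frac8\Lambda\sum_{j=0}^nw_j^2
\leq\frac{480\kappa^2\nu_n}{\Lambda\mu}\leq\frac{\nu_n}4.
$$
Adding up the inequalities \eqref{4.5} we find that
$$
w_k\geq w_j\wedge\mu-\nu_n/4
$$
if $0\leq j\leq k\leq n+1$ and $k-j$ is even. We use this with
$k\in\{n,n+1\}$. Taking $j\in\{0,1\}$ gives the first inequality in
\eqref{4.7} for $n+1$. Taking a $j\leq n+1$ for which $w_j$ is largest
gives the second one. The claim follows.

By \eqref{4.7}, $w_{n-1}+w_n\geq\nu_1/2>0$ for all $n\geq1$. Then
$S_{k-1}+S_k\to\infty$ along odd $k$, which contradicts
$S_k\leq\kappa$. This proves the theorem.

\section{Main estimates}
                                                    \label{sec 5}

In this section ``large $\lambda$'' means $\lambda\geq N_0(K,d_1)$.

\begin{lemma}
                                                    \label{lem 5.1}
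For large $\lambda$ and all $x,y$ we have
$$
u(x)-u(y)\leq(|x-y|^2+h)^{1/2}+4K^2h.
$$
\end{lemma}

Proof. Set
$$
\Psi(z)=(|z|^2+h)^{1/2},\qquad\Phi(x,y)=u(x)-u(y)-\Psi(x-y),
$$
and suppose that $M:=\sup\Phi>4K^2h$. Since $\Psi(x-y)$ is bounded on
the set $\{\Phi>0\}$, there are $x_0,y_0$ such that
$$
\Phi(x_0,y_0)\geq M-\kappa h/2,\quad\text{where}\quad
\kappa=K^2h/\psi,\quad\psi=\Psi(x_0-y_0).
$$
Observe that $\psi\geq h^{1/2}$, so that $\kappa\leq K^2(1\wedge\psi)$.
Let $\xi$ be the derivative of $\Psi$ along $\ell$ at $x_0-y_0$. The
function $\Psi$ is convex and the square root is concave. Hence for
$k=0,\pm1$
$$
0\leq\Psi(x_0-y_0+kh\ell)-\psi-\xi kh\leq\kappa h/2.
$$
It follows that Theorem \ref{thm 4.2} with $\mu=\kappa$ applies to
\begin{equation}
                                                    \label{5.1}
\begin{split}
p(i)&=h^{-1}[u(x_0+ih\ell)-u(x_0)]-\xi i,\\
q(j)&=h^{-1}[u(y_0+jh\ell)-u(y_0)]-\xi j.
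\end{split}
\end{equation}
Take $i,j$ from that theorem and put $x=x_0+ih\ell$, $y=y_0+jh\ell$.

By \eqref{4.1} we have $\Phi(x,y)\geq M-3\kappa h$. Comparing this
with the values of $\Phi$ after a shift of one or both variables by
$h\ell_k$, we get \eqref{3.1} with $3\kappa$ in place of $\mu$ and
$D=K+3\kappa$. Furthermore, $|x-y|\leq2K\psi$ and
$$
u(x)-u(y)\geq M-3\kappa h+\psi-Kh\geq\psi.
$$
Now we combine \eqref{3.3} and \eqref{4.3}, use $|s-t|\leq K|x-y|$,
and let $\gamma\downarrow0$. The result is
$$
\lambda\psi\leq N\kappa h^{-1}\psi^2+N\kappa+N\psi\leq N\psi,
$$
which is false for large $\lambda$. This proves the lemma.

In the rest of the section $d_1=1$ and $|\ell|=1$.

\begin{lemma}
                                                    \label{lem 5.2}
For large $\lambda$ we have $|\delta_{h,\pm\ell}u|\leq1$ and
$$
|u(x)-u(y)|\leq h^{-1/2}|x-y|\quad\text{if}\quad|x-y|\leq h^{1/2}.
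$$
\end{lemma}

Proof. Let $D=\sup|\delta_{h,\ell}u|>0$ and $\gamma\in(0,D)$. Choose
$e=\pm\ell$ and $y$ with $\delta_{h,e}u(y)\geq D-\gamma$, and put
$x=y+he$. Then \eqref{3.1} holds with $\mu=\gamma$, and
$$
h\Delta_{h,\ell}u(x)\leq\gamma,\qquad h\Delta_{h,\ell}u(y)\geq-\gamma.
$$
Letting $\gamma\downarrow0$ in \eqref{3.3} we get
$\lambda D\leq N(1+D)$. Thus $D\leq1$ for large $\lambda$.

Next, let $|z|\leq h^{1/2}$ and $M:=\sup_y[u(y+z)-u(y)]>0$. For small
$\gamma\in(0,1)$ choose $y$ and $x=y+z$ with
$u(x)-u(y)\geq M-\gamma h^2$. Then \eqref{3.1} holds with $\mu=\gamma$and $D=1$. The numbers $P=\Delta_{h,\ell}u(x)$ and
$Q=\Delta_{h,\ell}u(y)$ satisfy $P-Q\leq2\gamma$ and
$|P|,|Q|\leq2/h$. All lower-order terms in \eqref{3.2} are bounded by
$N$, so that $s^2P\geq-N$ and $t^2Q\leq N$. If $Q\geq0$, then
\begin{align*}
s^2P-t^2Q&\leq2K^2\gamma+2|s-t|(t^2Q)^{1/2}Q^{1/2}+(s-t)^2Q\\
&\leq2K^2\gamma+N|z|h^{-1/2}.
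\end{align*}
The case $P\leq0$ is symmetric. If $Q<0<P$, the left-hand side is at
most $K^2(P-Q)\leq2K^2\gamma$. Hence \eqref{3.3} yields
$\lambda M\leq N|z|h^{-1/2}$, and the lemma follows.

We come to the estimate that uses Theorem \ref{thm 4.2} with
$\mu<\kappa$. Write
$$
G(r)=\ln(1+h^{1/2}/r).
$$

\begin{theorem}
                                                    \label{thm 5.3}
Suppose that one of the following holds:

(a) $h\leq\varepsilon\leq h^{1/2}$ and $m=h^{1/2}/G(\varepsilon)$;

(b) $h^{3/2}\leq\varepsilon\leq h^{1/2}$,
$m=\varepsilon^{1/2}h^{1/4}$, and condition (S) is satisfied.

\noindent
Then for large $\lambda$ and $|\bar x-\bar y|\leq\varepsilon$ we have
$u(\bar x)-u(\bar y)\leq10m$.
\end{theorem}

Proof. Put $\chi=1$ in case (a) and $\chi=0$ in case (b), and let
$\theta(z)=\varepsilon+\chi|z|$ for $z\in\bR$. Using
$\ln2\leq G(\varepsilon)\leq h^{1/2}/\varepsilon$, one checks that in
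both cases
\begin{equation}
                                                    \label{5.2}
\varepsilon\vee h\leq m\leq\tfrac32h^{1/2},\qquad
mh^{1/2}\leq\tfrac32\varepsilon,
\end{equation}
and that $\theta(w)\leq2\theta(z)$ for $|w-z|\leq h$. Define an even
function $\Psi$ on $\bR$ by
$$
\Psi(0)=m,\qquad
\Psi'(z)=1\wedge\Big(\frac m{h^{1/2}}\int_0^z\frac{dw}{\theta(w)}\Big),
\quad z\geq0.
$$

We have $\Psi'(m)\geq1/2$. Indeed, $\Psi'(m)=1$ in case (b), and also
in case (a) if $G:=G(\varepsilon)\leq1$. In case (a) with $G>1$,
$$
\ln(1+m/\varepsilon)\geq G-\ln G\geq G/2.
$$
Consequently
\begin{equation}
                                                    \label{5.3}
\Psi(z)\geq(m+|z|)/2\geq\theta(z)/2.
\end{equation}

Set
$$
M=\sup_{i,j\in\bZ}[u(\bar x+ih\ell)-u(\bar y+jh\ell)-\Psi((i-j)h)].
$$
It is enough to show that $M\leq9h$, so suppose that $M>9h$. By
\eqref{5.3}, $i-j$ is bounded on the set where the bracket is positive.
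We can therefore find $i_0,j_0$ at which the bracket is at least
$M-\kappa h/2$, where
$$
z_0=(i_0-j_0)h,\qquad\theta_0=\theta(z_0),\qquad
\kappa=2mh^{1/2}/\theta_0\leq3.
$$
Let $x_0=\bar x+i_0h\ell$, $y_0=\bar y+j_0h\ell$, $\psi=\Psi(z_0)$, and
$\xi=\Psi'(z_0)$. We have $\Psi''\leq\kappa/h$ almost everywhere on
$[z_0-h,z_0+h]$. Hence the functions \eqref{5.1} satisfy the
hypotheses of Theorem \ref{thm 4.2}, which we apply with
$$
\mu=m\wedge\kappa.
$$

Take the resulting $i,j$ and put $x=x_0+ih\ell$, $y=y_0+jh\ell$.
By \eqref{4.1} and $|\xi|\leq1$,
$$
u(x)-u(y)\geq\psi+M-\kappa h/2-2\kappa h-h\geq\psi.
$$
By \eqref{4.2} and Lemma \ref{lem 5.2}, condition \eqref{3.1} holds
with $\mu+\gamma$ in place of $\mu$ and $D=1$. Next,
$$
|x-y|\leq\varepsilon+|z_0|+h\leq4\psi,\qquad
|\sigma^{\alpha\beta}(x)-\sigma^{\alpha\beta}(y)|\leq2K\theta_0,
$$
where in case (b) the last inequality uses (S). We combine \eqref{3.3}
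and \eqref{4.3} and let $\gamma\downarrow0$ to get
$$
\lambda\psi\leq N\frac{\kappa^2\theta_0^2}{\mu h}+Nm+N\psi.
$$
Finally, by \eqref{5.2} and \eqref{5.3},
$$
\frac{\kappa^2\theta_0^2}{\mu h}\leq
\frac{\kappa\theta_0^2}{h}+\frac{\kappa^2\theta_0^2}{mh}
\leq3\theta_0+4m\leq10\psi.
$$
Thus $\lambda\leq N$, and for large $\lambda$ we have a contradiction.
This proves the theorem.

\section{Construction of the examples}
                                                    \label{sec 6}

In this section $d=2$, $d_1=1$, $\ell=e_1$, $A=\bZ$, $B=\{-1,0,1\}$,
and $c^{\alpha\beta}\equiv\lambda$. We fix
$$
\chi\in\{0,1\},\qquad\lambda\geq1,\qquad h\in(0,1],\qquad
\varepsilon\in(0,h^{1/2}]
$$
and for now let the coefficients depend on these numbers. Put
$$
\omega=\omega_h^{(\chi)}(\varepsilon),\qquad
\mu=\frac{\omega}{35\lambda},\qquad m=\frac\mu\lambda,\qquad
\theta_j=\varepsilon+\chi|j|h.
$$

\begin{lemma}
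                                                    \label{lem 6.1}
There are an integer $n$ with $2\leq n\leq3h^{-1/2}$ and numbers
$g_j=g_{-j}$, $|j|\leq n$, such that
\begin{gather}
                                                    \label{6.1}
g_j\geq5\mu h^{1/2}/\theta_j,\\
                                                    \label{6.2}
\sum_{|j|\leq n}(\mu+g_j/2)\leq1/\lambda,\\
                                                    \label{6.3}
h\sum_{j=1}^{n-1}j(2\mu+g_j)\geq m.
\end{gather}
\end{lemma}

Proof. For $\chi=1$ take $n=\lceil h^{-1/2}\rceil+1$ and define $g_j$
by equality in \eqref{6.1}. The left-hand side of \eqref{6.3} is at
least $\mu hn(n-1)\geq\mu\geq m$. Let
$E=h/\varepsilon+G(\varepsilon)=h^{1/2}/\omega$. Then $E\geq\ln2$ and
$$
\sum_{|j|\leq n}\frac h{\theta_j}\leq
\frac h\varepsilon+2\ln\Big(1+\frac{3h^{1/2}}\varepsilon\Big)\leq6E.
$$
So the left-hand side of \eqref{6.2} is at most
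$\mu h^{-1/2}(7+15E)\leq26\mu/\omega<1/\lambda$.

For $\chi=0$ we have $\omega\leq h^{1/2}$. Take
$n=\lceil\omega/h\rceil+1$ and $g_j=1/(\lambda(2n+1))$. Since
$2n+1\leq7(1\vee(\omega/h))$ and
$\omega(1\vee(\omega/h))=\varepsilon h^{-1/2}$, we get
$$
(2n+1)\mu\leq\frac{\varepsilon h^{-1/2}}{5\lambda}\leq\frac1{5\lambda}.
$$
This implies \eqref{6.1} and \eqref{6.2}. The left-hand side of
\eqref{6.3} is at least
$$
\frac{hn(n-1)}{2\lambda(2n+1)}\geq\frac\omega{5\lambda}\geq m,
$$
and the lemma follows.

\smallskip
{\em The two functions}. Let $\bar u$ be the even continuous function
on $\bR$ with $\bar u(0)=0$ that has a constant slope $V_j$ on each
$[jh,(j+1)h]$, where
$$
V_j-V_{j-1}=2\mu+g_j\quad\text{for }|j|\leq n,\qquad
V_j=V_{j-1}\quad\text{for }|j|>n.
$$
It is convex and tends to $+\infty$ at infinity, and
$|V_j|\leq1/\lambda$ by \eqref{6.2}. For $|i|\leq2n$ put
$$
\uu(ih)=2\bar u(ih/2)+m-
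\begin{cases}0&\text{if $i$ is even},\\
\mu h&\text{if $i$ is odd}.\end{cases}
$$
The slopes $U_i=h^{-1}[\uu((i+1)h)-\uu(ih)]$ are
\begin{equation}
                                                    \label{6.4}
U_{2j}=V_j-\mu,\qquad U_{2j+1}=V_j+\mu.
\end{equation}
In particular, $U_{2j}-U_{2j-1}=g_j$.

For $|i|\leq2n$ and $j=\lfloor i/2\rfloor$ introduce the affine
function
$$
l_i(z)=\uu(ih)+V_j(z-ih).
$$
We claim that on $\bR$
\begin{equation}
                                                    \label{6.5}
l_i\leq\bar u+m\quad\text{for }|i|\leq2n,\qquad
l_{\pm2n}\leq\bar u.
\end{equation}
To see this, let $t_j\leq\bar u$ be the affine function that coincides
with $\bar u$ on $[jh,(j+1)h]$. Since
$2\bar u(ih/2)=t_j(ih)+t_j(0)$, we have $l_i\leq t_j+t_j(0)+m$. It
remains to note that $t_j(0)\leq0$ and, by \eqref{6.3},
$$
t_n(0)\leq t_{-n}(0)=t_{n-1}(0)
=-h\sum_{j=1}^{n-1}j(V_j-V_{j-1})\leq-m.
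$$

\smallskip
{\em The equation}. Fix once and for all an odd
$\eta\in C^\infty(\bR)$ such that $0\leq\eta'\leq1$, $\eta(z)=z$ on
$[0,7]$, and $\eta$ is constant on $[8,\infty)$. Let $s_j=1$ for
$j\geq0$ and $s_j=-1$ for $j<0$, and put
$$
\sigma_j(x)=h^{1/2}+\chi s_j(\eta(x^1)-jh)+\eta(x^2).
$$
For $\alpha=i$ with $|i|\leq2n$ we set
\begin{equation}
                                                    \label{6.6}
L_h^{i\beta}w+f^{i\beta}=J^{i\beta}[w]+\lambda(l_i(\eta(x^1))-w),
\end{equation}
where $J^{i\beta}=0$ if $|i|=2n$, and for $|i|<2n$
\begin{gather*}
J^{i,1}[w]=\delta_{h,e_1}w-U_i,\qquad
J^{i,-1}[w]=\delta_{h,-e_1}w+U_{i-1},\\
J^{i,0}[w]=\begin{cases}
\sigma_j^2\Delta_{h,e_1}w-g_j-3\mu&\text{if }i=2j,\\
J^{i,1}[w]&\text{if $i$ is odd}.\end{cases}
\end{gather*}
For $|i|>2n$ we repeat the coefficients corresponding to $i=2n$.

The quantities $nh$, $\lambda\mu$, $\lambda g_j$, $\lambda|V_j|$,
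$\lambda|U_i|$, and $\lambda|\uu(ih)|$ are bounded by an absolute
constant. Hence $\sigma,b,f$ are bounded by an absolute constant, and
their derivatives are bounded by constants depending only on the
order. If $\chi=0$, then (S) holds.

\begin{theorem}
                                                    \label{thm 6.2}
Let $w$ be a bounded function satisfying \eqref{2.1} with the above
coefficients on the lines $x^2=0$ and $x^2=\varepsilon$. Then
$$
w(0,\varepsilon)-w(0,0)\geq m=\omega/(35\lambda^2).
$$
\end{theorem}

Proof. We regard $\bar u$ and $\uu$ as functions of $x^1$.

{\em The line $x^2=0$}. We show that for any $k\in\bZ$ and $|i|<2n$
there is a $\beta$ with
\begin{equation}
                                                    \label{6.7}
J^{i\beta}[\bar u](kh,0)\leq-\mu.
\end{equation}
At this point $J^{i,1}[\bar u]=V_k-U_i$ and
$J^{i,-1}[\bar u]=U_{i-1}-V_{k-1}$. We use \eqref{6.4} and the
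monotonicity of $V_k$.

If $i=2j+1$, then \eqref{6.7} holds with $\beta=1$ for $k\leq j$ and
with $\beta=-1$ for $k>j$. If $i=2j$, then, since
$V_j-V_{j-1}\geq2\mu$, it holds with $\beta=1$ for $k<j$ and with
$\beta=-1$ for $k>j$. In the remaining case $i=2j$, $k=j$, we have
$\sigma_j^2(jh,0)=h$, and so
$$
J^{i,0}[\bar u]=(2\mu+g_j)-g_j-3\mu=-\mu.
$$

Now $\bar u(\eta(z))\leq\bar u(z)$ and $\lambda m=\mu$. Therefore
\eqref{6.5}--\eqref{6.7} give $H_h[\bar u](kh,0)\leq0$ for all $k$.
The function $w-\bar u$ attains its maximum over $h\bZ\times\{0\}$.
At a point of maximum, by monotonicity,
$$
0=H_h[w]\leq H_h[\bar u]-\lambda(w-\bar u)\leq-\lambda(w-\bar u).
$$
Thus $w(0,0)\leq\bar u(0)=0$.

{\em The line $x^2=\varepsilon$}. For $|i|\leq2n$ and all $\beta$ we
have
\begin{equation}
                                                    \label{6.8}
(L_h^{i\beta}\uu+f^{i\beta})(ih,\varepsilon)\geq0,
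\end{equation}
and the left-hand side involves only the nodes $kh$ with $|k|\leq2n$.
Indeed, $l_i(\eta(ih))=\uu(ih)$, and $J^{i\beta}[\uu]$ vanishes at
$(ih,\varepsilon)$ unless $i=2j$, $|j|<n$, and $\beta=0$. In the latter
case $\sigma_j(2jh,\varepsilon)=h^{1/2}+\theta_j$. Even the weaker
inequality $\sigma_j\geq h^{1/2}+\theta_j/3$, together with
\eqref{6.1}, gives
\begin{equation}
                                                    \label{6.9}
J^{i,0}[\uu]=(\sigma_j^2/h-1)g_j-3\mu
\geq\frac{2\theta_jg_j}{3h^{1/2}}-3\mu\geq0.
\end{equation}

Let $i$ maximize $\uu(ih)-w(ih,\varepsilon)$ over $|i|\leq2n$. Then at
$(ih,\varepsilon)$, by monotonicity and \eqref{6.8},
$$
0=H_h[w]\geq\min_\beta[L_h^{i\beta}w+f^{i\beta}]\geq\lambda(\uu-w).
$$
Hence $w(0,\varepsilon)\geq\uu(0)=m$. This proves the theorem.

\section{Proof of Theorems \ref{thm 2.2}, \ref{thm 2.3},
and \ref{thm 2.4}}
                                                    \label{sec 7}

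{\bf Proof of Theorem \ref{thm 2.2}}. Apply Lemma \ref{lem 5.1} to
$(x,y)$ and to $(y,x)$.

\smallskip
{\bf Proof of Theorem \ref{thm 2.3}}. Let $r=|x-y|$. If $r\geq h$, then
$h/r\leq2G(r)$, so that $h^{1/2}/G(r)\leq3\omega_h^{(1)}(r)$. It remains
to use Theorem \ref{thm 5.3}\,(a) with $\varepsilon=r$.

If $r\leq h$, then Lemma \ref{lem 5.2} and Theorem \ref{thm 5.3}\,(a)
with $\varepsilon=h$ give
$$
|v_h(x)-v_h(y)|\leq\frac{10h^{1/2}}{(h/r)\vee G(h)}.
$$
Since $G(r)\leq G(h)+\ln(h/r)\leq G(h)+h/r$, the right-hand side is at
most $30\omega_h^{(1)}(r)$.

Under (S) we use Theorem \ref{thm 5.3}\,(b) for $r\geq h^{3/2}$ and
Lemma \ref{lem 5.2} for $r\leq h^{3/2}$. This proves the theorem.

\smallskip
{\bf Proof of Theorem \ref{thm 2.4}}. Enumerate as
$(\lambda_\nu,h_\nu,\varepsilon_\nu)$, $\nu=1,2,\dots$, all rational
triples with $\lambda\geq1$, $0<h\leq1$, and
$0<\varepsilon\leq h^{1/2}$. Let $\varphi^{\alpha\beta}_\nu$ be any one
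of the coefficients $\sigma,b_{\pm1},f$ constructed in Section
\ref{sec 6} for the $\nu$th triple. Take a nonnegative
$\zeta\in C_0^\infty(-2,2)$ equal to $1$ on $[-1,1]$, and define the
corresponding coefficient of our equation by
$$
\varphi^{\alpha\beta}(x)=\sum_\nu\zeta(x^2-4\nu)
\varphi_\nu^{\alpha\beta}(x^1,x^2-4\nu).
$$
The terms have disjoint supports, so assertion (i) holds.

If $(\lambda,h,r)$ is the $\nu$th triple, then Theorem \ref{thm 6.2}
applies to $v_h(x^1,x^2+4\nu)$ and yields \eqref{2.2}. By Lemma
\ref{lem 3.1}, both sides of \eqref{2.2} are continuous in
$(\lambda,h,r)$. Hence \eqref{2.2} holds for all triples. This proves
the theorem.

\smallskip
{\bf Proof of Corollary \ref{cor 2.5}}. For $r\geq h^{1/2}$ the
estimates follow from Theorem \ref{thm 2.2}. Let $r\leq h^{1/2}$.

If $h^{1/2}\leq r^{3/4}$, the inequality $\ln(1+a)\geq a/(1+a)$ gives
$\omega_h^{(1)}(r)\leq r+h^{1/2}\leq2r^{3/4}$. Otherwise
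$$
\omega_h^{(1)}(r)\leq\frac{h^{1/2}}{h/r+(1/4)\ln(1/r)}
\leq\big(r/\ln(1/r)\big)^{1/2}.
$$
On the other hand, for $h=r\ln(1/r)$ we have $r\leq h^{1/2}\leq1$ and
$G(r)\leq2\ln(1/r)$, so that
$\omega_h^{(1)}(r)\geq(1/3)(r/\ln(1/r))^{1/2}$.

Likewise,
$$
\omega_h^{(0)}(r)\leq(rh^{-1/2})^{1/3}(r^{1/2}h^{1/4})^{2/3}=r^{2/3},
$$
with equality for $h=r^{2/3}$. The corollary now follows from Theorems
\ref{thm 2.3} and \ref{thm 2.4}.

\section{Concluding remarks}

The estimate of \cite{Kr05} is stated for the implicit parabolic
scheme, and our examples carry over to it. Take the coefficients of
Section \ref{sec 6} and any $\tau>0$. Let $w_0(x)=\bar u(\eta(x^1))$,
which is bounded and has Lipschitz constant at most $1$, and define
bounded $w_k$ by
$$
(w_{k-1}-w_k)/\tau+H_h[w_k]=0,\qquad k=1,2,\dots
$$
Induction on $k$, with the two maximum arguments from Theorem
\ref{thm 6.2}, shows that $w_k\leq\bar u$ on $h\bZ\times\{0\}$ and
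$w_k(ih,\varepsilon)\geq\uu(ih)-m(1+\lambda\tau)^{-k}$ for
$|i|\leq2n$. Thus
$$
w_k(0,\varepsilon)-w_k(0,0)\geq m\big(1-(1+\lambda\tau)^{-k}\big).
$$

The loss of regularity can already be seen for $d=1$, although by Lemma
\ref{lem 5.2} the solution is then uniformly Lipschitz continuous on
each mesh $x+h\bZ$ for large $\lambda$. Restrict the equation of
Section \ref{sec 6} with $\chi=1$ and $\varepsilon=h/2$ to the line
$x^2=0$. We have $\sigma_j(2jh+h/2,0)\geq h^{1/2}+\theta_j/3$, so
\eqref{6.9} is valid on the mesh shifted by $h/2$. This shift changes
$f$ by at most $h/2$. The proof of Theorem \ref{thm 6.2} therefore gives
$$
v_h(h/2)-v_h(0)\geq m-h/(2\lambda).
$$
In other words, moving the mesh by half a step may change the solution
by an amount of order $h^{1/2}/\ln(1/h)$.

The first-order terms are essential for an effect of this size in
\eqref{2.1}. If $b\equiv0$, the term $N\mu$ is absent from \eqref{3.3}.
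Then the proof of Lemma \ref{lem 5.1} works with
$\Psi(z)=(|z|^2+h^2)^{1/2}$ and gives
$|v_h(x)-v_h(y)|\leq|x-y|+5K^2h$ for large $\lambda$.

Our upper bounds are proved only for elliptic equations with one
direction of diffusion. For parabolic equations, and for equations with
several such directions, \eqref{1.1} remains a lower bound for the
worst case, but we make no claim that it is sharp there.

\end{document}
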